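# A SINGLE MIXED-INTEGER QUADRATIC OPTIMIZATION PROBLEM FOR BEST SUBSET SELECTION WITH INFORMATION CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of regression variables by an information criterion. Gómez and Prokopyev model this task as a fractional problem and solve it with at most $p+1$ convex mixed-integer quadratic optimization (MIQO) problems, where $p$ is the number of regressors. We show that one MIQO problem suffices, with no additional binary variables. Its relaxation is at least as strong as theirs at every branch-and-bound node, and its search tree can be exponentially smaller. A second exact MIQO formulation, of size polynomial in $p$ and logarithmic in $1/\varepsilon$, comes within $\varepsilon$ of the bound obtained by treating every cardinality separately. No convexification of the objective can exceed that bound.

## 1. Introduction

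Let $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ be a design matrix and $y\in\mathbb R^n$ a response vector, with $n>p$ and $n\ge3$. Best subset selection looks for coefficients $\beta$ that have few nonzero entries and a small residual error $\|y-X\beta\|_2^2$. When the number of nonzero entries is prescribed, the task is a MIQO problem (Bertsimas et al. 2016). Throughout, this term means a mixed-integer problem with a convex quadratic objective and linear constraints.

When the model size is chosen by an information criterion, the task becomes

$$\zeta^*=\min\left\{\frac{\|y-X\beta\|_2^2}{g(\mathbf 1'z)}:\ (z,\beta)\in P,\ z\in\{0,1\}^p\right\},\tag{1}$$

where $g:\{0,\dots,p\}\to(0,\infty)$ encodes the criterion. The standard feasible region is $P=\{(z,\beta):0\le z\le\mathbf 1,\ \ell\circ z\le\beta\le u\circ z\}$, with $\circ$ the entrywise product. Our formulations allow any positive $g$ and any polytope $P=\{(z,\beta):Fz+G\beta\le h\}\subseteq[0,1]^p\times\mathbb R^p$ for which (1) is feasible.

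**Criteria.** The usual criteria correspond to the following functions (Gómez and Prokopyev 2021).

- **MSE** (equivalently, adjusted $R^2$): $g(k)=n-k$.
- **AIC, BIC and HQIC:** $g(k)=e^{-\alpha k}$, with $\alpha=2/n$, $(\ln n)/n$ and $(2\ln\ln n)/n$, respectively.
- **AICc:** $g(k)=\exp(-2k/(n-1-k))$, for $n\ge p+2$.

On $[0,p]$, all five functions are strictly decreasing and log-concave. All except the first are strictly convex; for AICc this follows from $g''/g=4(n-1)k/(n-1-k)^4$.

Exact methods for (1) fall into two groups. The first solves a sequence of MIQO problems. Cozad et al. (2014) solve one for each cardinality. Gómez and Prokopyev (2021), whose work is the closest to ours, convexify the denominator with extended polymatroid inequalities and apply Newton's method. They prove that their relaxation dominates the earlier conic one, and that at most $p+1$ MIQO problems are needed (Corollary 1 and Proposition 3 of their June 2019 version).

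The second group solves one problem from a more general class. Miyashiro and Takano (2015) use second-order cone constraints and extra binary variables. Kılınç-Karzan et al. (2021) combine conic constraints with the polymatroid inequalities, and Kimura and Waki (2018) design a special branch-and-bound method. For the related problem of learning Gaussian networks, Xu et al. (2024) obtain a convex objective with logarithmic terms, which they handle by outer approximation.

Staying within MIQO is attractive because its node relaxations can be warm-started by simplex-type methods. We are not aware of an earlier single MIQO formulation of (1) that retains the strength of the polymatroid relaxation.

**Contributions and outline.** We improve both results of Gómez and Prokopyev at once.

1. Problem (1) is equivalent to **one** MIQO problem in the original binary variables (Proposition 1). Newton's method, in contrast, can require all $p+1$ calls (Proposition 3).
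2. The new relaxation dominates the polymatroid relaxation at every node. For AIC, BIC, HQIC and AICc, and $y\notin\operatorname{range}(X)$, it is strictly stronger wherever the latter is not already exact (Corollary 1).
3. A larger exact MIQO formulation matches cardinality enumeration at every node up to $\varepsilon$, and also accepts strengthened models of the numerator (Proposition 2).
4. For the same four criteria, the gain can be exponential. On suitable instances our root bounds are exact, while the polymatroid relaxation needs more than $2^{p/200}$ leaves in one family, and at least $\binom{p}{\lfloor p/2\rfloor}$ in another (Propositions 4 and 5).

Section 2 develops the formulations. Section 3 compares them with the parametric approach, and Section 4 concludes.

## 2. Formulations

Section 2.1 defines the bounds to be compared. Sections 2.2 and 2.3 give the two formulations, and Section 2.4 relates them to earlier ones.

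### 2.1. Nodes and bounds

A *node* is a face $N$ of $[0,1]^p$, obtained by fixing some coordinates to 0 or 1. If a point of $N$ is a convex combination, with positive weights, of points of the cube, then all of those points lie in $N$. The *bound* of a formulation at $N$ is its optimal value when $z\in\{0,1\}^p$ is replaced by $z\in N$. We set $\min\emptyset=+\infty$.

For $\varphi:\{0,\dots,p\}\to\mathbb R$, the concave envelope of $\varphi(\mathbf 1'z)$ over the cube is

$$\hat\varphi(z)=\max\{\mathbb E\,\varphi(\mathbf 1'Z):\ Z\text{ is a random vector in }\{0,1\}^p,\ \mathbb EZ=z\}.$$

It is a minimum of finitely many affine functions, and it equals $\varphi(\mathbf 1'z)$ at binary points. For integer $k$, the polytope $\{z\in[0,1]^p:\mathbf 1'z=k\}$ has binary vertices. Hence

$$\hat\varphi(z)\ge\varphi(k)\quad\text{whenever }\mathbf 1'z=k\in\{0,\dots,p\}.\tag{2}$$

If $g$ is convex, then $s\le\hat g(z)$ is exactly the system of extended polymatroid inequalities (Lovász 1983). The fractional formulation of Gómez and Prokopyev therefore has the bound

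$$v_F(N)=\min\left\{\frac{\|y-X\beta\|_2^2}{\hat g(z)}:(z,\beta)\in P,\ z\in N\right\}.\tag{3}$$

Solving one relaxation for each cardinality gives

$$v_C(N)=\min_{0\le k\le p}v_k(N),\qquad v_k(N)=\min\left\{\frac{\|y-X\beta\|_2^2}{g(k)}:(z,\beta)\in P,\ z\in N,\ \mathbf 1'z=k\right\}.\tag{4}$$

### 2.2. A scaled formulation

Put $\psi=\sqrt g$. The objective of (1) equals $\|\lambda y-X\gamma\|_2^2$ for $\lambda=1/\psi(\mathbf 1'z)$ and $\gamma=\lambda\beta$.

Substitutions of this kind go back to Charnes and Cooper (1962) and Schaible (1974), and are standard in Sharpe ratio maximization. They are also used for linear 0–1 ratios (see Borrero et al. 2017), and He et al. (2023) study their effect on convex hulls. In regression, Städler et al. (2010) and Xu et al. (2024) rescale by the inverse noise level. Here, scaling by the square root of the denominator both keeps the objective quadratic and strengthens the relaxation.

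Let $L=\min_k1/\psi(k)$ and $U=\max_k1/\psi(k)$, and consider

$$\begin{aligned}
\min\ \ &\|\lambda y-X\gamma\|_2^2&&\text{(5a)}\\
\text{s.t. }\ &Fw+G\gamma\le\lambda h&&\text{(5b)}\\
&\lambda\,\hat\psi(w/\lambda)\ge1&&\text{(5c)}\\
&Lz\le w\le Uz,\qquad L(\mathbf 1-z)\le\lambda\mathbf 1-w\le U(\mathbf 1-z)&&\text{(5d)}\\
&z\in\{0,1\}^p,\quad w,\gamma\in\mathbb R^p,\quad\lambda\in\mathbb R.&&\text{(5e)}
\end{aligned}$$

Constraints (5d) are the McCormick (1976) inequalities for $w=\lambda z$. Adding them gives $0<L\le\lambda\le U$.

Constraint (5c) is a linear system, with one inequality $\pi_0\lambda+\pi'w\ge1$ for each affine piece $\pi_0+\pi'z$ of $\hat\psi$. Thus (5) is a MIQO problem, with $p+1$ more continuous variables than (1). The system (5c) has the following explicit forms.

**AIC, BIC and HQIC.** Here $\psi$ is convex, so (5c) reads

$$\psi(0)\lambda+\sum_{i=1}^p\big(\psi(i)-\psi(i-1)\big)w_{\sigma(i)}\ge1\quad\text{for all permutations }\sigma.$$

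As with the polymatroid inequalities for $g$, a most violated inequality is found by sorting $w$ in nonincreasing order.

**MSE.** Here $\psi$ is concave. By Jensen's inequality and the integrality of $\{z\in[0,1]^p:k\le\mathbf 1'z\le k+1\}$, the value $\hat\psi(z)$ is the piecewise linear interpolant of $\psi$ evaluated at $\mathbf 1'z$. So (5c) consists of the $p$ inequalities

$$\psi(k)\lambda+\big(\psi(k+1)-\psi(k)\big)(\mathbf 1'w-k\lambda)\ge1,\qquad k=0,\dots,p-1.$$

**General criteria.** Grouping the values of $Z$ by cardinality gives, for every $g$, an extended formulation of (5c) of size $O(p^2)$:

$$w=\sum_{k=0}^pw^k,\quad\lambda=\sum_{k=0}^p\lambda_k,\quad0\le w^k\le\lambda_k\mathbf 1,\quad\mathbf 1'w^k=k\lambda_k,\quad\sum_{k=0}^p\psi(k)\lambda_k\ge1.$$

Let $v_S(N)$ denote the bound of (5) at $N$.

**Proposition 1.** *At every node $N$,*

$$v_S(N)=\min\left\{\frac{\|y-X\beta\|_2^2}{\hat\psi(\bar z)^2}:(\bar z,\beta)\in P,\ \bar z\in N\right\}.\tag{6}$$

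*Moreover, (5) has optimal value $\zeta^*$, and if $(z,w,\gamma,\lambda)$ solves (5), then $(z,\gamma/\lambda)$ solves (1).*

*Proof.* Let $(z,w,\gamma,\lambda)$ satisfy (5b)–(5d) with $z\in N$, and set $(\bar z,\beta)=(w,\gamma)/\lambda$. By (5b), $(\bar z,\beta)\in P$. By (5d), $z_i=0$ forces $w_i=0$, and $z_i=1$ forces $w_i=\lambda$. Hence $\bar z\in N$. By (5c),

$$\|\lambda y-X\gamma\|_2^2=\lambda^2\|y-X\beta\|_2^2\ge\frac{\|y-X\beta\|_2^2}{\hat\psi(\bar z)^2}.\tag{7}$$

This proves "$\ge$" in (6).

Conversely, take $(\bar z,\beta)\in P$ with $\bar z\in N$, and let $Z$ attain $\hat\psi(\bar z)$. Since $N$ is a face, $Z\in N$ almost surely. Write $\Psi=\psi(\mathbf 1'Z)$ and define

$$\lambda=1/\mathbb E\Psi,\qquad w=\lambda\bar z,\qquad\gamma=\lambda\beta,\qquad z=\lambda\,\mathbb E[\Psi Z].$$

Then (5b) holds, and (5c) and (7) hold with equality. The point $z$ is a convex combination of the values of $Z$, so $z\in N$. Furthermore,

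$$w=\lambda\,\mathbb EZ,\qquad\lambda\mathbf 1-w=\lambda\,\mathbb E[\mathbf 1-Z],\qquad\mathbf 1-z=\lambda\,\mathbb E[\Psi(\mathbf 1-Z)].$$

Together with $L\Psi\le1\le U\Psi$, these identities give (5d). This proves (6).

Finally, apply (6) to the nodes $N=\{z\}$ with $z$ binary. There $\bar z=z$ and $\hat\psi(z)^2=g(\mathbf 1'z)$, so (5) and (1) have the same optimal value. The last claim follows from (7). $\square$

**Corollary 1.** *At every node, $v_S(N)\ge v_F(N)$. Suppose that $g$ is strictly decreasing and strictly convex, and that $y\notin\operatorname{range}(X)$. Then $v_S(N)>v_F(N)$ whenever $v_F(N)$ is below the optimal value of (1) restricted to $N$.*

*Proof.* If $Z$ attains $\hat\psi(z)$, then

$$\hat\psi(z)^2=\big(\mathbb E\,\psi(\mathbf 1'Z)\big)^2\le\mathbb E\,g(\mathbf 1'Z)\le\hat g(z).\tag{8}$$

Comparing (3) with (6) gives the first claim.

For the second claim, let $(z,\beta)$ attain the minimum in (6). If $z$ is binary, then $v_S(N)$ is the optimal value of (1) on $N$, and we are done. Otherwise, since $\|y-X\beta\|_2>0$, it suffices to show that one inequality in (8) is strict.

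If $\mathbf 1'Z$ is not constant, then the first is strict, because $\psi$ is injective. If $\mathbf 1'Z=k$ almost surely, then $Z$ takes two distinct values of cardinality $k$ with positive probability. Move a small equal mass from these two vectors to their entrywise minimum and maximum, which have cardinalities $k-j$ and $k+j$ for some $j\ge1$. This preserves $\mathbb EZ$ and, by strict convexity, increases $\mathbb E\,g(\mathbf 1'Z)$. Hence the second inequality is strict. $\square$

*Remark 1 (Linear size).* For all five criteria, $1/\psi$ is convex because $g$ is log-concave. At binary $z$, constraint (5c) says that $\lambda\ge1/\psi(\mathbf 1'z)$. It can therefore be replaced by the $p$ secant inequalities of $1/\psi$ at consecutive integers. For the standard $P$, this gives an exact MIQO formulation with $O(p)$ variables and constraints. We do not claim Corollary 1 for this smaller variant.

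### 2.3. A folded formulation

We next close the gap to the enumeration bound (4), while also allowing the numerator to be strengthened.

A *model* consists of a compact convex set $C\subseteq[0,1]^p\times\mathbb R^q$ and a function $f(\xi)=\|b-A\xi\|_2^2+l(\xi)$, with $A\in\mathbb R^{m\times q}$ and $l$ affine. We require that $f\ge0$ on $C$ and that

$$\min\{f(\xi):(z,\xi)\in C\}=\min\{\|y-X\beta\|_2^2:(z,\beta)\in P\}\quad\text{for every binary }z.$$

The *basic model* has $C=P$, $\xi=\beta$, $l=0$ and $f(\beta)=\|y-X\beta\|_2^2$. After a QR factorization of $[y\ X]$, it has $m=p+1$. Other models arise from valid inequalities, or from the perspective reformulation and its cuts (Frangioni and Gentile 2006). For a general model, $v_F$, $v_k$ and $v_C$ are defined by (3) and (4), with $f$ and $C$ in place of the residual error and $P$.

A disjunction over the cardinalities would attain $v_C$, but its convex hull involves the perspective of $f$, which is not quadratic. We avoid this by writing a squared norm *exactly* as a linear term plus a very small quadratic remainder.

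Given $B>0$ and an integer $\nu\ge1$, put $B_j=2^{-j}B$. Let $K$ be the set of $(r,\tau,\eta)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$ for which there are vectors $\rho^0=r,\rho^1,\dots,\rho^\nu=\eta$ with

$$|\rho^{j-1}|\le\rho^j+B_j\mathbf 1,\quad\rho^j\le B_j\mathbf 1\quad(j=1,\dots,\nu),\qquad\tau=\sum_{j=1}^\nu\big(2B_j\mathbf 1'\rho^j+mB_j^2\big).\tag{9}$$

Absolute values are taken entrywise, so $K$ is a polytope described with $O(m\nu)$ variables and constraints.

Repeated folding of this type underlies the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski (2001), and the sawtooth approximation of the square (Yarotsky 2017, Beach et al. 2022). We keep the remainder $\eta$, so that no error is made at binary points.

**Lemma 1.** *Every $(r,\tau,\eta)\in K$ satisfies $\|\eta\|_\infty\le2^{-\nu}B$ and $\|r\|_2^2\le\tau+\|\eta\|_2^2$. If $\|r\|_\infty\le B$, then some $(r,\tau,\eta)\in K$ satisfies $\|r\|_2^2=\tau+\|\eta\|_2^2$.*

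*Proof.* By (9), $-B_j\mathbf 1\le\rho^j\le B_j\mathbf 1$ for $j\ge1$, and

$$\|\rho^{j-1}\|_2^2\le\|\rho^j+B_j\mathbf 1\|_2^2=\|\rho^j\|_2^2+2B_j\mathbf 1'\rho^j+mB_j^2.$$

Summing over $j$ proves the first claim. If $\|r\|_\infty\le B$, choose $\rho^j=|\rho^{j-1}|-B_j\mathbf 1$. By induction $\|\rho^j\|_\infty\le B_j$, so (9) holds, and each displayed inequality is an equality. $\square$

Fix $\varepsilon>0$. Choose $B$ such that $\|b-A\xi\|_\infty\le B\psi(k)$ on $C$ for all $k$, and let $\nu$ be the least positive integer with $4mB^24^{-\nu}\le\varepsilon$. For $k=0,\dots,p$, define the compact convex set

$$D_k=\left\{(z,\theta,\eta):\ \exists\,\xi,\tau\text{ with }(z,\xi)\in C,\ \mathbf 1'z=k,\ \Big(\frac{b-A\xi}{\psi(k)},\tau,\eta\Big)\in K,\ \theta=\tau+\frac{l(\xi)}{g(k)}\right\}.$$

The folded formulation is

$$\min\Big\{\theta+\|\eta\|_2^2:\ (z,\theta,\eta)\in\operatorname{conv}\big(D_0\cup\dots\cup D_p\big),\ z\in\{0,1\}^p\Big\}.\tag{10}$$

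The convex hull of a union of polytopes has an extended formulation whose size is linear in the total size of their descriptions (Balas 1998). Hence, if $C$ is a polytope described by $M$ variables and constraints, then (10) is a MIQO problem with $O(p(M+m\nu))$ variables and constraints. Its only integer variables are $z$. For the basic model with the standard $P$, the size is $O\big(p^2\log(2+pB^2/\varepsilon)\big)$.

Let $v_D(N)$ be the bound of (10). Let $v_C'(N)$ be the second smallest of $v_0(N),\dots,v_p(N)$, counted with multiplicity.

**Proposition 2.** *The following statements hold.*

*(i) For every model, (10) has optimal value $\zeta^*$ and the same optimal vectors $z$ as (1).*

*(ii) For every model and every node,*

$$\min\{v_C(N),\ v_C'(N)-\varepsilon\}\le v_D(N)\le v_C(N).$$

*In particular, $v_D(N)\ge v_C(N)-\varepsilon$. Also, $v_D(N)=v_C(N)$ if the best cardinality at $N$ leads the others by at least $\varepsilon$.*

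*(iii) For the basic model, $v_D(N)\ge v_S(N)$ at every node, for every $\varepsilon$.*

*Proof.* By Lemma 1, every $z\in[0,1]^p$ with $\mathbf 1'z=k$ satisfies

$$\min\{\theta+\|\eta\|_2^2:(z,\theta,\eta)\in D_k\}=\min\{f(\xi)/g(k):(z,\xi)\in C\}.\tag{11}$$

This gives $v_D(N)\le v_C(N)$.

Now let $(z,\theta,\eta)$ be a point of the convex hull with $z\in N$. Write it as $\sum_k\mu_k(z^k,\theta^k,\eta^k)$, where $(z^k,\theta^k,\eta^k)\in D_k$, the weights sum to one, and all sums run over the indices with $\mu_k>0$. Each $z^k$ lies in $N$.

(i) If $z$ is binary, take $N=\{z\}$. Then every $z^k$ equals $z$, so only $k=\mathbf 1'z$ occurs. The claim follows from (11) and the definition of a model.

(ii) Let $\kappa$ be an index with $v_\kappa(N)=v_C(N)$. Put $\bar\eta=\eta^\kappa$ if $\mu_\kappa>0$, and $\bar\eta=0$ otherwise. Lemma 1 and the choice of $\nu$ give $\|\eta^k-\bar\eta\|_2^2\le\varepsilon$. Since the mean minimizes the mean squared deviation,

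$$\sum_k\mu_k\|\eta^k\|_2^2-\|\eta\|_2^2=\sum_k\mu_k\|\eta^k-\eta\|_2^2\le\sum_k\mu_k\|\eta^k-\bar\eta\|_2^2\le(1-\mu_\kappa)\varepsilon.$$

By (11), $\theta^k+\|\eta^k\|_2^2\ge v_k(N)$. Therefore

$$\theta+\|\eta\|_2^2\ge\mu_\kappa v_C(N)+\sum_{k\ne\kappa}\mu_k\big(v_k(N)-\varepsilon\big)\ge\min\{v_C(N),\ v_C'(N)-\varepsilon\}.$$

(iii) Let $\beta^k$ witness membership in $D_k$, and put $r^k=(b-A\beta^k)/\psi(k)$. Since $l=0$, we have $(r^k,\theta^k,\eta^k)\in K$. Convexity of $K$ and Lemma 1 then give $\theta+\|\eta\|_2^2\ge\|\sum_k\mu_kr^k\|_2^2$. Define

$$\lambda=\sum_k\frac{\mu_k}{\psi(k)},\qquad\bar\mu_k=\frac{\mu_k}{\lambda\psi(k)},\qquad(\bar z,\bar\beta)=\sum_k\bar\mu_k(z^k,\beta^k).$$

The weights $\bar\mu_k$ sum to one. Hence $(\bar z,\bar\beta)\in P$, $\bar z\in N$ and $\sum_k\mu_kr^k=\lambda(b-A\bar\beta)$. Concavity and (2) give $\hat\psi(\bar z)\ge\sum_k\bar\mu_k\psi(k)=1/\lambda$. By (6),

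$$\theta+\|\eta\|_2^2\ge\lambda^2\|y-X\bar\beta\|_2^2\ge\frac{\|y-X\bar\beta\|_2^2}{\hat\psi(\bar z)^2}\ge v_S(N).\qquad\square$$

### 2.4. Comparison with existing results

For the basic model, Corollary 1 and Proposition 2 show that, at every node,

$$v_F\le v_S\le v_D\le v_C\le v_D+\varepsilon.\tag{12}$$

The relaxation behind $v_F$ already dominates that of Miyashiro and Takano (2015), so both new relaxations do as well. For a general model, (2) gives $v_F\le v_C$, and hence $v_D\ge v_F-\varepsilon$.

*Remark 2 (The bound $v_C$ cannot be exceeded by convexifying the objective).* Let $H$ be any quasiconvex function on $[0,1]^p\times\mathbb R^q$ with $H(z,\xi)\le f(\xi)/g(\mathbf 1'z)$ for all binary $z$ and all $\xi$. A point $z$ with $\mathbf 1'z=k$ is a convex combination of binary vectors of cardinality $k$, so $H(z,\xi)\le f(\xi)/g(k)$. Consequently,

$$\inf\{H(z,\xi):(z,\xi)\in C,\ z\in N\}\le v_C(N)\le v_D(N)+\varepsilon.$$

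Thus, for a given model, even the exact convex envelope of the objective improves on (10) by at most $\varepsilon$.

## 3. Comparison with parametric MIQO approaches

The method of Gómez and Prokopyev works with the problems

$$(\mathrm{MIQO}_t)\qquad\min\big\{\|y-X\beta\|_2^2-ts:\ s\le\hat g(z),\ (z,\beta)\in P,\ z\in\{0,1\}^p\big\}.$$

In its exact version, $t$ is the objective value in (1) of the incumbent. The method stops if $\mathrm{MIQO}_t$ has optimal value zero. Otherwise the minimizer becomes the new incumbent. We first show that no sharper analysis of this method can lower their bound of $p+1$ calls.

**Proposition 3.** *For every strictly decreasing $g$ and all $n>p$, there is an instance with orthonormal regressors on which Newton's method, started at $z=0$, solves exactly $p+1$ MIQO problems.*

*Proof.* Let $x_i=e_i$ and $y=\sum_{i=1}^pb_ie_i+\sqrt{g(p)}\,e_{p+1}$, where $b_1>\dots>b_p>0$ are chosen below. Let $u=-\ell=b_1\mathbf 1$. The least residual error at cardinality $k$ is $R_k=g(p)+\sum_{i>k}b_i^2$. Define

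$$t_k=R_k/g(k),\qquad\Delta_k=g(k-1)-g(k)>0,\qquad T_k=b_k^2/\Delta_k.$$

Since $t_{k-1}g(k-1)=t_kg(k)+T_k\Delta_k$, the number $t_{k-1}$ is a convex combination of $t_k$ and $T_k$ with positive weights.

Set $b_{p+1}=0$ and $T_{p+1}=2>1=t_p$. For $k=p,\dots,1$, choose $b_k>b_{k+1}$ so large that $t_{k-1}>T_{k+1}$. By induction and the convex combination property,

$$t_k<T_{k+1}<t_{k-1}<T_k\qquad(k=1,\dots,p).$$

The increment of $R_j-tg(j)$ from $j-1$ to $j$ is $\Delta_j(t-T_j)$. At $t=t_{k-1}$, it is negative for $j\le k$ and positive for $j>k$. So the call at $t_{k-1}$ returns cardinality $k$, with negative optimal value, and the next parameter is $t_k$. At $t=t_p$ all increments are negative and the optimal value is zero. The calls are therefore made at $t_0,\dots,t_p$. $\square$

The number of calls does not measure the work inside each call, so we also compare search trees. A *tree* is obtained from the root $[0,1]^p$ by repeatedly splitting a node on one free variable $z_i$. It is a *certificate* for a bound $v$ if $v(N)\ge\zeta^*$ at every leaf. Cuts generated internally by a solver are not part of this comparison.

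**Corollary 2.** *The trees that prove optimality in the last call of Newton's method are exactly the certificates for $v_F$. Each of them is also a certificate for $v_S$ and, in the basic model, for $v_D$.*

*Proof.* The last call has $t=\zeta^*$ and optimal value zero. Its bound at $N$ is nonnegative if and only if $\|y-X\beta\|_2^2\ge\zeta^*\hat g(z)$ for all $(z,\beta)\in P$ with $z\in N$. This says that $v_F(N)\ge\zeta^*$. Now apply (12). $\square$

Hence the smallest certificate for (5) is never larger than the tree of the last Newton call alone. It can be exponentially smaller.

**Proposition 4.** *Let $g(k)=e^{-\alpha k}$ with $1\le\alpha p\le2$, or let $g$ be the AICc function with $n=2p+1$. There is an instance with orthonormal regressors, whose bounds $\ell,u$ admit the least squares fit of every subset, such that:*

*(i) the root alone is a certificate for $v_S$;*

*(ii) in the basic model, every certificate for $v_F$ has more than $2^{p/200}$ leaves.*

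For AIC, the hypothesis holds whenever $p<n\le2p$. For BIC and HQIC, it holds for all large $p$ and suitable $n$.

*Proof.* In both cases $g(0)=1$. We first choose $a>0$ with $ap<1$ and

$$\psi(k)\le1-ak\qquad(k=0,\dots,p).\tag{13}$$

In the exponential case, take $a=\delta/p$ with $\delta=1-e^{-\alpha p/2}$. Then (13) follows from the convexity of $\psi$. For AICc, take $a=1/(2p)$. Then (13) follows from

$$\frac1{1-ak}=1+\frac k{2p-k}\le e^{k/(2p-k)}=\frac1{\psi(k)}.$$

Let $x_i=e_i$, $y=\sqrt a\sum_{i=1}^pe_i+\sqrt{1-ap}\,e_{p+1}$ and $u=-\ell=\sqrt a\,\mathbf 1$. Note that $\|y\|_2=1$.

(i) For $(z,\beta)\in P$, the Cauchy–Schwarz inequality and (13) give

$$\|y-X\beta\|_2\ge y'(y-X\beta)=1-\sqrt a\,\mathbf 1'\beta\ge1-a\mathbf 1'z\ge\hat\psi(z).$$

By (6), the root bound is at least 1. The point $z=0$ has objective value 1, so the root bound equals $\zeta^*=1$.

(ii) Let $N$ fix $r\le p/200$ variables, $j$ of them to one. Set all free coordinates of $z$ to a common value $x\in(0,1)$, and let $\beta=\sqrt a\,z$. Then

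$$\|y-X\beta\|_2^2=1-aj-a(p-r)x(2-x)\le1-apx(2-x)+ar.$$

Rounding all free coordinates up together with probability $x$, and down otherwise, shows that

$$\hat g(z)\ge(1-x)g(j)+xg(j+p-r)\ge(1-x)g(r)+xg(p)\ge g(r)-x\big(1-g(p)\big).$$

Hence $\hat g(z)-\|y-X\beta\|_2^2\ge\Gamma-E$, where

$$\Gamma=apx(2-x)-x\big(1-g(p)\big),\qquad E=1-g(r)+ar.$$

In the exponential case, $1-g(p)=\delta(2-\delta)$ and $\delta\ge1-e^{-1/2}>0.393$. Taking $x=\delta/2$ gives $\Gamma=\delta^3/4>0.0151$. Since $a\le\alpha/2$, we have $E\le3\alpha r/2\le3r/p\le0.015$.

For AICc, $g(p)=e^{-2}$. Taking $x=e^{-2}$ gives $\Gamma=e^{-4}/2>0.009$, while

$$E\le\frac{2r}{2p-r}+\frac r{2p}\le\frac2{399}+\frac1{400}<0.008.$$

In both cases $\Gamma>E$, so $v_F(N)<1$. Every leaf of a certificate therefore has depth greater than $p/200$, which proves (ii). $\square$

One might hope to remove this gap by strengthening the numerator in the fractional formulation. The next result gives instances on which no such strengthening helps, not even the convex hull.

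**Proposition 5.** *Consider AIC, BIC, HQIC or AICc. Let $\kappa\in\{1,\dots,p-1\}$, and suppose that $\omega=-g'(\kappa)/g(\kappa)$ satisfies $\kappa\omega<1$. There is an instance with $X$ of full column rank, whose bounds admit the least squares fit of every subset, such that:*

*(i) for every model, every certificate for $v_F$ has at least $\binom p\kappa$ leaves;*

*(ii) for a polyhedral model with $O(p^2)$ perspective cuts and all sufficiently small $\varepsilon$, the root alone is a certificate for $v_D$.*

For $\kappa=\lfloor p/2\rfloor$, the bound in (i) is at least $2^p/(p+1)$, whereas no tree has more than $2^p$ leaves. With this $\kappa$, the hypothesis holds for AIC whenever $n>p\ge2$, and for the other three criteria once $n$ is large enough.

*Proof.* Put $d=1/\omega-\kappa>0$ and $c_k=1/(d+k)$. Let $y=e_{p+1}$, $x_i=e_{p+1}+\sqrt d\,e_i$ and $u=-\ell=d^{-1}\mathbf 1$. Then

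$$\|y-X\beta\|_2^2=(1-\mathbf 1'\beta)^2+d\|\beta\|_2^2.$$

For binary $z$ of cardinality $k$, the least squares fit is $\beta=c_kz$, with residual error $dc_k$.

Regard $J(k)=\ln(dc_k/g(k))$ as a function on $[0,p]$. The choice of $d$ gives $J'(\kappa)=0$, and log-concavity of $g$ gives $J''\ge(d+p)^{-2}$. Hence $\zeta^*=dc_\kappa/g(\kappa)$, and

$$\frac{dc_k}{g(k)}\ge\zeta^*+\varepsilon_0\quad\text{for all integers }k\ne\kappa,\qquad\text{where }\varepsilon_0=\frac{\zeta^*}{2(d+p)^2}.\tag{14}$$

(i) We use a midpoint argument of the kind common in branch-and-bound lower bounds (see Dey et al. 2023). Fix a model, and suppose that a node $N$ contains distinct binary vectors $z^1,z^2$ of cardinality $\kappa$. Choose $\xi^1,\xi^2$ with $(z^i,\xi^i)\in C$ and $f(\xi^i)=dc_\kappa$. By convexity, their midpoint $(z,\xi)$ lies in $C$ and satisfies $z\in N$ and $f(\xi)\le dc_\kappa$.

The point $z$ is also the midpoint of the entrywise minimum and maximum of $z^1$ and $z^2$. So, for some $j\ge1$,

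$$\hat g(z)\ge\tfrac12g(\kappa-j)+\tfrac12g(\kappa+j)>g(\kappa).$$

Thus $v_F(N)<\zeta^*$. Each leaf of a certificate therefore contains at most one of the $\binom p\kappa$ binary vectors of cardinality $\kappa$, and each of these vectors lies in some leaf.

(ii) Take $\xi=(\beta,s)$ and $f(\xi)=(1-\mathbf 1'\beta)^2+d\,\mathbf 1's$. Let $C$ be given by $(z,\beta)\in P$, $0\le s\le d^{-2}\mathbf 1$, and the perspective cuts

$$s\ge2c_j\beta-c_j^2z\qquad(j=0,\dots,p).$$

If $(z,\xi)\in C$ and $\mathbf 1'z=k$ is an integer, then the cuts with $j=k$ give

$$f(\xi)\ge(1-\mathbf 1'\beta)^2+2dc_k\mathbf 1'\beta-dkc_k^2=(1-\mathbf 1'\beta-dc_k)^2+dc_k\ge dc_k.$$

For binary $z$, equality holds at the feasible point $\beta=c_kz$, $s=c_k^2z$. So $(C,f)$ is a model, and $v_k=dc_k/g(k)$ at the root. By (14) and Proposition 2(ii), the root bound of (10) equals $\zeta^*$ for every $\varepsilon\le\varepsilon_0$. $\square$

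## 4. Conclusion

Best subset selection under an information criterion can be written exactly as one convex MIQO problem in the original binary variables. Compared with the fractional approach, the number of MIQO problems falls from $p+1$ to one, the node bounds improve, and the search tree can shrink exponentially. The folded formulation reaches, up to $\varepsilon$, the best bound available from any convexification of the objective.

These results concern formulations and tree sizes, and we report no computational experiments. The exponential separations assume branching on the variables $z_i$. They are not claimed for MSE, nor against cardinality enumeration. Formulation (10) has much larger node relaxations than (5), so (5) is the natural first candidate for numerical tests.
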